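# Sign-Flipping Tests that Withstand Reordering of the Data: how Large must the Subgroup be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign-flipping test can be based on a fixed subgroup of the sign flips. The resulting test is exact and deterministic, but it depends on how the $n$ observations are listed. We ask how large the subgroup must be for every ordering to give nearly the one-sided $p$-value of the full group. The zero-leak 'oracle' subgroups fail badly: for i.i.d. data with mean zero and finite positive variance, an ordering based on sorting drives their two-sided rejection probability to one.

Let the data be i.i.d., continuous and symmetric, and let $M$ be at most polynomial in $n$. We show that suitable subgroups of order at most $M$ exist only if the $\lceil n^2/M\rceil$ largest squared observations carry a vanishing share of the sum of squares. This condition is also sufficient if $M\le n^2/\log n$, or if $M\ge n^{2+\eta}$ for a fixed $\eta>0$. For Student $t_\nu$ data, the required growth is exactly $M/n\to\infty$ if $\nu>2$, $M\ge n^{2-o(1)}$ if $\nu=2$, and superpolynomial if $\nu<2$. The main tool is a central limit theorem for a random subgroup that holds simultaneously for all weight vectors.

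*keywords: Group-invariance test; subgroup; sign-flipping; replicability; Walsh functions*

## 1 Introduction

A sign-flipping test compares a statistic to the values it takes when the signs of the observations are changed. As there are $2^n$ sign patterns, one usually evaluates only some of them. If these form a subgroup, the test remains exact and needs no randomization. The use of subgroups for this purpose goes back to Chung and Fraser (1958).

Koning and Hemerik (2022) proposed to design the subgroup so that little signal 'leaks' into the reference distribution. They call a subgroup without leak an oracle subgroup, and Koning (2024) recommends such subgroups for multiple testing. Besides power, an attraction of the approach is replicability: the subgroup is computed once and stored.

### 1.1 Current practice

A stored subgroup is applied to the data as they are listed. Koning and Hemerik point out that another ordering may give another $p$-value, and find in simulations that a random reordering has a small effect. However, data files are often sorted, and an analyst can try more than one ordering. The full-group test is immune to this. We are not aware of work that asks which subgroups are nearly immune as well.

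The closest results concern typical data or larger subgroups. Kim and Kim (2026) describe when a restricted permutation distribution is asymptotically normal under i.i.d. noise. Bazzi (2015) shows that most cosets of a suitable small linear code have a nearly binomial weight distribution. The doubling argument of Guruswami et al. (2002) controls all cosets, which corresponds to data with equal absolute values.

For general data, the best earlier guarantee that we know of follows from Diakonikolas et al. (2010). It requires order $n^{k}$ with $k\to\infty$ for the error to vanish. Smaller sets of sign vectors with similar guarantees are known (Meka and Zuckerman, 2013; Gopalan et al., 2018), but these are not subgroups.

### 1.2 Contribution

We call a sequence of subgroups *robust* if, with high probability, all orderings of the data give nearly the one-sided $p$-value of the full group. We first show that sorting can make a test based on an oracle subgroup reject almost always.

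Our main result is a normal approximation for the reference distribution of a random subgroup of order $M$. It holds for all data vectors at once. The error is small if the $n^2/M+\log n$ largest squared observations carry a small share of the sum of squares, and the term $\log n$ can be dropped if $M\ge n^{2+\eta}$.

We complement this with a converse for i.i.d. continuous symmetric data. No sequence of subgroups of polynomial order is robust unless the share of the $\lceil n^2/M\rceil$ largest squares vanishes. For a fixed distribution of this kind, the threshold is therefore $M/n\to\infty$ if the variance is finite. Polynomial order suffices precisely in the normal domain of attraction.

As a by-product, we find that among $M$ Walsh functions one can select $M^{1/2-\eta}$ that satisfy the central limit theorem for every choice of asymptotically negligible weights. The exponent $1/2$ cannot be improved.

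The appendix contains the proofs. Throughout, $C$ denotes a constant that may change from line to line, and that is absolute unless stated otherwise.

## 2 Background: subgroups and orderings

Let $\mathcal R$ be the group of $n\times n$ diagonal matrices with diagonal elements in $\{-1,1\}$. Let $\mathcal P$ be the group of permutation matrices, and let $\mathbf 1=(1,\dots,1)'$. For a subgroup $\mathcal S$ of $\mathcal R$, let $\overline S$ be uniform on $\mathcal S$. The *reference distribution* at $x\in\mathbb R^n$ is the law of $\mathbf 1'\overline Sx$, and the one-sided and two-sided $p$-values are
$$p_{\mathcal S}(x)=\mathbb P_{\overline S}(\mathbf 1'\overline Sx\ge \mathbf 1'x),\qquad \overline p_{\mathcal S}(x)=\mathbb P_{\overline S}(|\mathbf 1'\overline Sx|\ge|\mathbf 1'x|).$$
Both are valid for an $\mathcal R$-invariant data vector.

For $a,u\in\mathbb F_2^m$, let $\chi_a(u)=(-1)^{a\cdot u}$. These Walsh functions are orthonormal for uniform $u$. Any *labels* $a_1,\dots,a_n\in\mathbb F_2^m$ define a subgroup with elements
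$$S_u=\operatorname{diag}\big(\chi_{a_1}(u),\dots,\chi_{a_n}(u)\big),\qquad u\in\mathbb F_2^m,$$
and $S_u$ is uniform on it if $u$ is uniform. Every subgroup of order $2^m$ has this form.

### 2.1 The effect of the ordering

The value $p_{\mathcal R}(x)$ does not depend on the ordering of $x$. We measure the worst-case departure from it by
$$D_{\mathcal S}(x):=\max_{P\in\mathcal P}\,|p_{\mathcal S}(Px)-p_{\mathcal R}(x)|.$$

**Definition 1.** A non-random sequence of subgroups $\mathcal S_n$ is *robust* for the data $X\in\mathbb R^n$ if $D_{\mathcal S_n}(X)\to0$ in probability.

With a robust sequence, even an analyst who reports the smallest $p$-value over all $n!$ orderings has an asymptotically valid test.

Our results are phrased in terms of the share of the largest observations. For $x\ne0$ and real $r>0$, define
$$\tau_r(x):=\frac{\text{sum of the }\min(n,\lceil r\rceil)\text{ largest values of }x_i^2}{\|x\|_2^2}.$$
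Notice that $\tau_r\ge\min(1,r/n)$, and that $\tau_{cr}\le\lceil c\rceil\tau_r$ for $c\ge1$.

## 3 Oracle subgroups and sorted data

An oracle subgroup satisfies $\mathbf 1'S\mathbf 1=0$ for all $S\ne I$. Its sensitivity to the ordering is described by

**Theorem 1.** *Let $\mathcal S$ be an oracle subgroup of order $M$, and let $x^\downarrow$ be $x$ sorted in decreasing order. There is a $P_0\in\mathcal P$, depending only on $\mathcal S$, such that whenever $\mathbf 1'x\neq0$,*
$$\overline p_{\mathcal S}(P_0x^\downarrow)\le\max\left\{\frac1M,\ \frac{\max_ix_i-\min_ix_i}{|\mathbf 1'x|}\right\}.$$
*In particular, let the data be i.i.d. from a fixed distribution with mean zero and finite positive variance. For fixed $\alpha$ and oracle subgroups of order at least $1/\alpha$, the two-sided level $\alpha$ test applied to $P_0X^\downarrow$ rejects with probability tending to one.*

This does not contradict exactness, since the sorted vector is not $\mathcal R$-invariant. The full-group test, in contrast, is unaffected by the sorting.

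**Example 1.** Let $n=M=256$, and let $a_i$ consist of the binary digits of $i-1$. This gives the rows of the Sylvester–Hadamard matrix, for which $P_0=I$. Let $x$ be an arithmetic progression with non-zero mean. Then $x_i$ is an affine function of the eight digits, so at most nine of the statistics $\mathbf 1'Sx$ are non-zero. Hence $\overline p_{\mathcal S}(x)\le9/256<.05$, however small the mean is.

## 4 Robust subgroups

### 4.1 A sufficient order

Randomly chosen labels protect against all orderings of all sufficiently spread-out data.

**Theorem 2.** *Let $n\ge2$ and $M=2^m\ge4n$. Draw $a_1,\dots,a_n$ from $\mathbb F_2^m$ uniformly without replacement, and let $\mathcal S$ be the resulting subgroup. Put $r=n^2/M+\log n$. With probability at least $1-C/n$, we have simultaneously for all $x\ne0$*
$$\sup_t\Big|\mathbb P_{\overline S}\big(\mathbf 1'\overline Sx\le t\|x\|_2\big)-\Phi(t)\Big|+D_{\mathcal S}(x)\le C\left(\log\frac e{\tau_r(x)}\right)^{-1/6}.$$
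*If $M\ge n^{2+\eta}$ with $\eta>0$, the same holds with $r=1$ and with $C$ depending on $\eta$.*

The randomness only serves to find the subgroup, which can then be stored. The theorem makes no assumption on the distribution of the data, so it also applies under alternatives.

**Remark 1.** The higher moments of the reference distribution need not converge. For $x=\mathbf 1/\sqrt n$, the identity element alone contributes $n^3/M$ to the sixth moment.

The proof instead inserts the observations one at a time, as in Lindeberg's method, and discards those whose sign is too predictable from the current sum. To show that little is discarded, we randomly round the current sum to one with a short description. Such rounding is due to Maurey (see Pisier, 1981), and was applied to random sets of characters by Rudelson and Vershynin (2008). Here, the rounded sum is far from the original. It nevertheless retains the relevant Fourier coefficients, up to a common factor, because few pairs of labels have the same sum.

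### 4.2 A necessary order

For the converse, we work under

**Assumption 1.** For each $n$, the observations $X_1,\dots,X_n$ are i.i.d. from a distribution without atoms that is symmetric about zero. The distribution may depend on $n$.

The number $n^2/M$ has a simple origin. Every subgroup of order $M\ge n$ has roughly that many disjoint pairs of positions with the same label sum. If large observations of equal sign are placed in these pairs, then different elements of the subgroup produce statistics with different variances. This leads to

**Theorem 3.** *Suppose Assumption 1 holds and $|\mathcal S_n|\le M_n\le n^\gamma$ for a fixed $\gamma$. If $\mathcal S_n$ is robust, then $\tau_{n^2/M_n}(X)\to0$ in probability. The same implication holds along any subsequence of sample sizes.*

Outside a window around $M=n^2$, the two theorems match.

**Corollary 1.** *Suppose Assumption 1 holds. Let either $1\le M_n\le n^2/\log n$, or $n^{2+\eta}\le M_n\le n^\gamma$ for fixed $\eta>0$ and $\gamma$. Then a robust sequence with $|\mathcal S_n|\le M_n$ exists if and only if $\tau_{n^2/M_n}(X)\to0$ in probability.*

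### 4.3 A central limit theorem for Walsh functions

Classical central limit theorems with general weights concern lacunary sets of frequencies (Salem and Zygmund, 1947; Morgenthaler, 1957). These contain only $O(\log M)$ of the first $M$ frequencies. Berkes (1979) allows much denser trigonometric sets, with equal weights. Bourgain (1989) obtains $p$th moment inequalities for all weights on random sets of size $M^{2/p}$.

Theorem 2 identifies the largest exponent for which normality holds for all weights.

**Corollary 2.** *Let $0<\eta<1/2$ and $M=2^m\to\infty$. There are sets $A_m\subset\mathbb F_2^m$ of size $\lfloor M^{1/2-\eta}\rfloor$ such that $\sum_{a\in A_m}x_a\chi_a$ converges in distribution to $\mathcal N(0,1)$, for every sequence of unit vectors $x$ with $\max_a|x_a|\to0$. No sets with $|A_m|/M^{1/2}\to\infty$ have this property.*

## 5 Example: the role of the tails

For a fixed distribution, the results take the following form.

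**Corollary 3.** *Suppose Assumption 1 holds with a distribution that does not depend on $n$.*

1. *If the variance is finite, a robust sequence with $|\mathcal S_n|\le M_n$ exists if and only if $M_n/n\to\infty$.*
2. *A robust sequence of polynomial order exists if and only if the distribution is in the normal domain of attraction. In that case, order at most $n^{2+\eta}$ suffices for every $\eta>0$.*
3. *For every distribution, $\log M_n/\log n\to\infty$ suffices.*

The third claim is a direct consequence of Diakonikolas et al. (2010), and is included for comparison.

**Example 2.** For Student $t_\nu$ data, the conditions in the table are necessary and sufficient for a robust sequence with $|\mathcal S_n|\le M_n$ to exist.

| Degrees of freedom | Condition |
|---|---|
| $\nu>2$ | $M_n/n\to\infty$ |
| $\nu=2$ | $\liminf \log M_n/\log n\ge2$ |
| $\nu<2$ | $\log M_n/\log n\to\infty$ |

**Example 3.** Every exponent between 1 and 2 occurs. Fix $0<\beta<1$. Let $X_i$ be $\mathcal N(0,1)$ with probability $n^{\beta-1}$, and $\mathcal N(0,n^{-2})$ otherwise. About $n^\beta$ normal observations then carry the sum of squares, so $\tau_r(X)\to0$ in probability exactly when $r/n^\beta\to0$. By Theorems 2 and 3, the condition is $M_n/n^{2-\beta}\to\infty$.

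**Remark 2.** Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. A stored sample of $M$ independent sign vectors therefore approximates $p_{\mathcal R}$ uniformly, with expected error $O(\sqrt{n/M})$, by the entropy bound of Dudley (1978). Such a fixed sample generally does not give an exact test. The additional transformations needed for $\nu\le2$ are thus a cost of the group structure.

## 6 Discussion

A subgroup without leak can be very sensitive to the ordering of the data. We found that the order needed to avoid this is governed by the number of observations that carry the sum of squares.

In practice, there is a simple safeguard for small subgroups: first sort the observations by absolute value. If the absolute values are almost surely distinct, this preserves $\mathcal R$-invariance and removes the dependence on the listing. It does not by itself bring the $p$-value close to that of the full group.

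Several questions remain open. The logarithmic bound in Theorem 2 is too weak to select $M$ at a given sample size, and we do not claim that it is optimal. For general distributions, our two conditions need not agree if $M$ lies between $n^2/\log n$ and $n^{2+o(1)}$. Finally, we have not treated subgroups of the permutation group.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $M=2^m$. The oracle property states that $\sum_i\chi_{a_i}(u)=0$ for all $u\ne0$. By Fourier inversion, every label occurs $n/M$ times. After a fixed permutation of the positions, $a_i$ consists of the $m$ lowest binary digits of $i-1$.

Let $x$ be decreasing with range $\rho$. Let $u\neq0$ have its lowest non-zero digit in place $j\in\{0,\dots,m-1\}$. Cut the positions into consecutive runs of length $2^j$, with sums $B_1\ge B_2\ge\cdots$. The sign $\chi_{a_i}(u)$ is constant on each run, and opposite on runs $2l-1$ and $2l$. Hence
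$$|\mathbf 1'S_ux|\le\sum_l(B_{2l-1}-B_{2l})\le B_1-B_{n/2^j}\le2^j\rho.$$

If $\rho=0$, only $u=0$ contributes to the $p$-value. Otherwise, let $j_0$ be the least non-negative integer with $2^{j_0}\rho\ge|\mathbf 1'x|$. Then $u$ can only contribute if its lowest $\min(j_0,m)$ digits vanish. This has probability $\max(2^{-j_0},1/M)$, which proves the bound.

For the last claim, a finite variance gives $\max_i|X_i|/\sqrt n\to0$ in probability, while $\mathbf 1'X/\sqrt n$ has a non-degenerate normal limit. ∎

### A.2 Proof of Theorem 2

We first prove three lemmas. Write $A=\{a_1,\dots,a_n\}$, and index vectors by $A$. Let
$$K=M/n\ge4,\qquad r_0=\lceil n/K\rceil,\qquad r_*=\max\Big\{r_0,\ \max_{v\ne0}|A\cap(A+v)|\Big\}.$$
For a real vector $y$ indexed by labels, define
$$g_y=\exp\Big(\mathrm i\sum_by_b\chi_b\Big),\qquad\widehat g_y(a)=\mathbb E_u[g_y(u)\chi_a(u)].$$
Parseval's identity gives $\sum_{a\in\mathbb F_2^m}|\widehat g_y(a)|^2=1$.

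It is convenient to generate $A$ in two steps. Include each element of $\mathbb F_2^m$ in a set $B$ independently with probability $2/K$. By Chebyshev's inequality, $|B|\ge n$ with probability at least $1-2/n$. On this event, draw the labels from $B$ without replacement. By symmetry, they have the required distribution.

**Lemma 1.** *With probability at least $1-C/n$, we have $r_*\le C(n^2/M+\log n)$. If $M\ge n^{2+\eta}$, this bound can be replaced by $C$, with both constants depending on $\eta$.*

*Proof.* For $v\neq0$, the count $|B\cap(B+v)|$ is twice a binomial variable $W$ with mean $\mu=2n^2/M$.

If $M\ge n^{2+\eta}$, take $k=\lceil2(2+\eta)/\eta\rceil$. Then $\mathbb P(W\ge k)\le\mu^k\le2^kM^{-2}$. A union bound over $v$ proves the second claim, and also the first if $M\ge n^3$.

If $M<n^3$, use $\mathbb P(W\ge k)\le(e\mu/k)^k\le 2^{-k}$ with $k=\lceil2e\mu+4\log_2n\rceil$, and again a union bound. ∎

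**Lemma 2.** *With probability at least $1-C/n$, the following holds. For every power of two $H\in[1/M,1]$, every $k\in\mathbb Z^A$ and every $\theta\in(0,1]$,*
$$\#\{a\in A:k_a=0,\ |\widehat g_{Hk}(a)|\ge\theta\}\le2\|k\|_1+22r_0+12\,\theta^{-2}K^{-1/2}.$$

*Proof.* Fix $H$, an integer $1\le N\le M$, and an integer vector $k$ indexed by all of $\mathbb F_2^m$. By Parseval's identity, the set
$$E=\{a\in\mathbb F_2^m:k_a=0,\ |\widehat g_{Hk}(a)|^2\ge1/N\}$$
has at most $N$ elements. It is non-random and disjoint from the support of $k$. Hence $|B\cap E|$ is independent of the event $\operatorname{supp}k\subset B$.

With $s=\lceil2\|k\|_1+22r_0+6NK^{-1/2}\rceil$, we have
$$\mathbb P(|B\cap E|\ge s)\le\Big(\frac{2eN}{Ks}\Big)^s\le K^{-s/2}\le K^{-\|k\|_1-11r_0}.$$
Moreover,
$$\sum_k\mathbb P(\operatorname{supp}k\subset B)\,K^{-\|k\|_1}=\Big(1+\frac4{K(K-1)}\Big)^M\le e^{6n/K}\le K^{6r_0}.$$

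Next, $K^{r_0}\ge n$. This is clear if $K\ge n$, and otherwise follows because $(\log t)/t$ decreases for $t\ge e$. There are therefore at most $M^2\le K^{4r_0}$ pairs $(H,N)$. The probability that $|B\cap E|\ge s$ for some $H$, $N$ and $k$ supported on $B$ is at most $K^{-r_0}\le1/n$.

To finish, take $N=\lceil\theta^{-2}\rceil\le 2\theta^{-2}$. If this exceeds $M$, the claimed bound exceeds $n$ and is trivial. ∎

From here on, $A$ is a fixed set with the property in Lemma 2. The next lemma removes the restriction to a grid.

**Lemma 3.** *For every power of two $H\in[1/M,1]$, every $y\in\mathbb R^A$ and every $\theta\in(0,1]$, the set $E=\{a\in A:y_a=0,\ |\widehat g_y(a)|\ge\theta\}$ satisfies*
$$|E|\le\frac{4\|y\|_1}H+22r_*+48\,\theta^{-2}e^{3H\|y\|_1}\big(K^{-1/2}+H^2r_*\big).$$

*Proof.* We round the coordinates of $y$ independently to a random vector $z\in(H\mathbb Z)^A$. Write $|y_b|=jH+d$, with $j$ an integer and $0\le d<H$. Let $z_b$ have the sign of $y_b$, and let $|z_b|$ equal $(j+1)H$ with probability
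$$q_b=\frac{\sin d}{\sin d+\sin(H-d)}\le\frac d{\sin H}\le\frac{2d}H,$$
and $jH$ otherwise. Then $z_b=0$ if $y_b=0$. In addition, $\mathbb E\|z\|_1\le2\|y\|_1$ and $\sum_bq_b\le2\|y\|_1/H$.

The choice of $q_b$ makes the following expectation real:
$$\lambda_b:=\mathbb Ee^{\pm\mathrm i(z_b-y_b)}=\frac{\cos(H/2)}{\cos(H/2-d)}\ge e^{-d\tan(H/2)}\ge e^{-H|y_b|}.$$
As $\chi_b=\pm1$, it follows that
$$\mathbb E\,g_z=\Lambda g_y,\qquad\Lambda=\prod_b\lambda_b\ge e^{-H\|y\|_1}.\tag{1}$$

Switching $z_b$ to its other possible value changes $\widehat g_z(a)$ by
$$(\cos H-1)\,\widehat g_z(a)\pm\mathrm i\sin H\;\widehat g_z(a+b).$$
The Efron–Stein inequality therefore yields
$$\operatorname{Var}\widehat g_z(a)\le\sum_{b\in\operatorname{supp}y}q_b(1-q_b)\,\mathbb E\Big[\tfrac12H^4|\widehat g_z(a)|^2+2H^2|\widehat g_z(a+b)|^2\Big].$$
We sum over $a\in E$. Here $a\ne b$, and every $v\ne0$ equals $a+b$ for at most $r_*$ pairs $(a,b)$. By Parseval's identity,
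$$\sum_{a\in E}\operatorname{Var}\widehat g_z(a)\le H^3\|y\|_1+H^2r_*\le H^2r_*e^{H\|y\|_1}.\tag{2}$$

By (1), every $a\in E$ satisfies either $|\widehat g_z(a)|\ge\Lambda\theta/2$ or $|\widehat g_z(a)-\mathbb E\widehat g_z(a)|\ge\Lambda\theta/2$. We count the first kind with Lemma 2, and the second with Chebyshev's inequality and (2). Taking expectations gives
$$|E|\le\frac{4\|y\|_1}H+22r_0+\frac{48K^{-1/2}+4H^2r_*e^{H\|y\|_1}}{\Lambda^2\theta^2},$$
which proves the claim. ∎

*Proof of Theorem 2.* Let $\|x\|_2=1$, $\tau=\tau_{r_*}(x)$ and $\ell=\log(1/\tau)$. Notice that $\tau\ge1/K$ and $\max_ax_a^2\le\tau$. We show that the Kolmogorov distance between $\sum_ax_a\chi_a$ and $\mathcal N(0,1)$ is at most $C(1+\ell)^{-1/6}$. We may assume that $\ell$ exceeds a large absolute constant.

Let $L$ be the power of two in $(\ell^{5/6}/80,\ \ell^{5/6}/40]$, and fix $0<\xi\le\ell^{1/6}$. For $j\ge0$, define
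$$h_j=2^{-j},\qquad I_j=\{a:h_j/2<|x_a|\le h_j\},\qquad w_j=\sum_{b\in I_0\cup\dots\cup I_j}|x_b|\le2/h_j.$$

*Step 1: inserting the coordinates.* Start from $y=0$ and visit the non-empty levels $I_j$ in increasing order of $j$. If $h_j^2<1/M$, discard the entire level. Otherwise, as long as some $a\in I_j$ has $y_a=0$ and $|\widehat g_y(a)|<h_j/\ell$, insert it by setting $y_a=\xi x_a$. When no such $a$ is left, discard the set $E_j$ of remaining elements of $I_j$.

Inserting $a$ replaces $\widehat g_y(0)$ by $\cos(\xi x_a)\widehat g_y(0)+\mathrm i\sin(\xi x_a)\widehat g_y(a)$. The second term has modulus at most $2\xi x_a^2/\ell$. The final vector $y$ therefore satisfies
$$\Big|\widehat g_y(0)-\prod_a\cos y_a\Big|\le2\xi/\ell.\tag{3}$$

*Step 2: the discarded coordinates.* Apply Lemma 3 to the vector $y$ at the end of level $j$, with $\theta=h_j/\ell$ and $H=Lh_j$. This is allowed, since $M^{-1/2}\le H\le2L\sqrt\tau\le1$. We have $\|y\|_1\le\xi w_j$, so $H\|y\|_1\le2L\xi\le\ell/20$. The exponential factor in Lemma 3 is thus at most $\tau^{-3/20}$. For large $\ell$, we obtain
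$$|E_j|\le\frac{4\xi w_j}{Lh_j}+\tau^{-1/5}\big(r_*+K^{-1/2}h_j^{-2}\big).\tag{4}$$

We now bound $\sum_jh_j^2|E_j|$. The first term in (4) contributes at most
$$\frac{4\xi}L\sum_b|x_b|\sum_{j:\,h_j<2|x_b|}h_j\le\frac{16\xi}L.$$

Consider next the levels with $K^{-1/2}h_j^{-2}\le r_*$. As also $|E_j|\le|I_j|$, the second term contributes at most $2\tau^{-1/5}\sum_jh_j^2\min(|I_j|,r_*)$ on these levels. The levels before the one containing the $r_*$th largest $|x_a|$ add at most $4\tau$ to this sum. The other levels add at most $16\tau/3$, by summing a geometric series. If that coordinate is zero, only the first kind occurs. The contribution is thus at most $20\tau^{4/5}$.

The remaining levels to which (4) applies satisfy $nK^{-1/2}<h_j^{-2}\le nK$. There are at most $C\log K$ of them. As $1/K\le\tau$, the second term contributes at most $C\tau^{-1/5}K^{-1/2}\log K\le C\tau^{1/5}$ on these levels.

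Finally, the levels that were discarded entirely have sum of squares at most $n/M\le\tau$. Altogether,
$$\|\xi x-y\|_2^2\le\xi^2\big(16\xi/L+C\tau^{1/5}\big).\tag{5}$$

*Step 3: smoothing.* As the labels are distinct, orthonormality gives $|\widehat g_{\xi x}(0)-\widehat g_y(0)|\le\|\xi x-y\|_2$. The same argument for independent signs gives $|\prod_a\cos(\xi x_a)-\prod_a\cos y_a|\le\|\xi x-y\|_2$. Moreover, $|\prod_a\cos(\xi x_a)-e^{-\xi^2/2}|\le\xi^4\tau$. Combining this with (3) and (5),
$$\big|\widehat g_{\xi x}(0)-e^{-\xi^2/2}\big|\le C\xi\Big(\sqrt{\xi/L}+\ell^{-1}\Big),\qquad0<\xi\le\ell^{1/6}.$$
By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), the Kolmogorov distance is at most
$$C\int_0^{\ell^{1/6}}\big|\widehat g_{\xi x}(0)-e^{-\xi^2/2}\big|\,\frac{d\xi}\xi+C\ell^{-1/6}\le C\ell^{-1/6}.$$

By Lemma 1, $\tau\le C\tau_r(x)$, which gives the stated normal approximation. By the Berry–Esseen theorem, the reference distribution of $\mathcal R$ is within $C\sqrt{\tau_1(x)}$ of $\mathcal N(0,1)$. The bound on $D_{\mathcal S}$ follows, because $\tau_r(x)$, $\|x\|_2$ and $\mathbf 1'x$ do not depend on the ordering. ∎

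### A.3 Proof of Theorem 3

It suffices to show that every subsequence has a further subsequence along which the conclusion holds, so we pass to subsequences freely. We drop the index $n$, and take labels in $\mathbb F_2^m$ with $2^m=|\mathcal S|$.

Let $Z_1>\dots>Z_n>0$ be the ordered absolute values of the data, and let $\sigma_k^2=\sum_{i\ge k}Z_i^2$. Let $\mathcal W$ be the collection of non-empty sets $J$ of positions with $\sum_{i\in J}a_i=0$. We start with orderings that ignore the signs.

**Lemma 4.** *Suppose $\mathcal S$ is robust. Let $\widetilde X=PX$, where $P\in\mathcal P$ depends only on $(|X_1|,\dots,|X_n|)$. For fixed $k$, uniformly in $t\in[0,1]$,*
$$\mathbb E\sum_{J\in\mathcal W}\ \prod_{i\in J}\sin^2(t\widetilde X_i/\sigma_k)\prod_{i\notin J}\cos^2(t\widetilde X_i/\sigma_k)\to0.$$

*Proof.* Let $\overline F_{\mathcal S}(s)$ and $\overline F_{\mathcal R}(s)$ be the masses that the two reference distributions at $\widetilde X$ give to $[s,\infty)$. Let $\Delta=\sup_s|\overline F_{\mathcal S}(s)-\overline F_{\mathcal R}(s)|$. We first show that $\Delta\to0$ in probability.

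Put $N=|\mathcal S|$. Almost surely there are no ties among the sign-flipped sums. Hence $p_{\mathcal R}(X)$ is uniform on the multiples of $2^{-n}$ in $(0,1]$. As $p_{\mathcal S}\ge1/N$, robustness forces $N\to\infty$.

Let $s_1>\dots>s_N$ be the values of $\mathbf 1'S\widetilde X$, and define
$$\varepsilon_n:=\frac1N\sum_{j=1}^N\Big|\frac jN-\overline F_{\mathcal R}(s_j)\Big|=\frac1N\sum_{S\in\mathcal S}\big|p_{\mathcal S}(S\widetilde X)-p_{\mathcal R}(S\widetilde X)\big|.$$
The vector $\widetilde X$ is $\mathcal R$-invariant, so $\mathbb E\varepsilon_n\le\mathbb ED_{\mathcal S}(X)\to0$. By monotonicity of $\overline F_{\mathcal R}$, a single term of size $d$ forces $\varepsilon_n\ge d^2/2$. Hence $\Delta\le\sqrt{2\varepsilon_n}+1/N\to0$ in probability.

For $b>1$, the reference distribution of $\mathcal R$ has mass at least $1-b^{-2}$ on a union of $2^{k-1}$ intervals of length $2b\sigma_k$. Integrating by parts on this union shows that the two characteristic functions differ by at most $2^k(b+2)\Delta+2b^{-2}$ on $[0,1/\sigma_k]$. As $b$ is arbitrary, their largest difference on this interval tends to zero in probability, and so in mean square.

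At frequency $\xi$, expanding $\prod_i(\cos\xi\widetilde X_i+\mathrm i\chi_{a_i}\sin\xi\widetilde X_i)$ shows that the difference equals
$$\sum_{J\in\mathcal W}\ \prod_{i\in J}\mathrm i\sin(\xi\widetilde X_i)\prod_{i\notin J}\cos(\xi\widetilde X_i).$$
Given the absolute values, the signs are independent and uniform, so these terms are orthogonal. This proves the claim. ∎

*Proof of Theorem 3.*

*Step 1: the largest observation is negligible.* Let $d=\lfloor\gamma\rfloor+1$. For large $n$ we have $\binom nd>M$, so two distinct sets of $d$ positions have the same label sum. Their symmetric difference is a set $J\in\mathcal W$ of size at most $2d$. Along a subsequence, $|J|=k$ is constant.

Place the $k$ observations with the largest absolute values in $J$. As $\cos^2z\ge e^{-2z^2}$ for $|z|\le1$, Lemma 4 gives
$$\mathbb E\int_0^1\prod_{i\le k}\sin^2(tZ_i/\sigma_k)\,dt\to0.$$
Fix $0<\epsilon<1$. For $\lambda\ge\epsilon$, the set of $t\in[0,1]$ with $|\sin(t\lambda)|\le\delta$ has measure at most $C\delta/\epsilon$. Taking $\delta$ small shows that on the event $Z_k/\sigma_k\ge\epsilon$, the integral exceeds a positive constant that depends only on $k$ and $\epsilon$. Therefore $Z_k/\sigma_k\to0$ in probability.

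To remove the trimming, let $U_i$ be the upper tail probability of $|X_1|$ evaluated at $Z_i$. These are uniform order statistics. The law of $(U_k,\dots,U_n)$ has density $\binom n{k-1}u_{\min}^{k-1}$ with respect to the law of an ordered uniform sample of size $n'=n-k+1$. Under the latter law, $u_{\min}\le\delta/n$ has probability at most $\delta$. Outside this event, the density is bounded below by a positive constant that depends only on $k$ and $\delta$.

Events whose probability vanishes for $(Z_k,\dots,Z_n)$ therefore also have vanishing probability for an untrimmed sample of size $n'$. Hence $\tau_1\to0$ in probability for such a sample. As the first $n'$ and the last $n'$ observations together cover $X$,
$$\tau_1(X)\to0\quad\text{in probability.}\tag{6}$$

*Step 2: repeated labels are negligible.* Define
$$Q=\max_{P\in\mathcal P}\ \|X\|_2^{-4}\sum_{a}\Big(\sum_{i:\,a_i=a}(PX)_i^2\Big)^2.$$
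Apply Lemma 4 with $k=t=1$ and a maximizing $P$. Two positions $i\ne j$ with equal labels form a set in $\mathcal W$, whose term is at least $e^{-2}\widetilde X_i^2\widetilde X_j^2/\|X\|_2^4$. The diagonal terms in $Q$ sum to at most $\tau_1(X)$. Hence $Q\to0$ in probability. In particular, for large $n$ no label occupies half of the positions, since that would give $Q\ge1/4$.

*Step 3: an ordering that uses the signs.* Let $r=\min(n,\lceil n^2/M\rceil)$. If $r$ is bounded, then (6) finishes the proof. We may thus assume that $r\ge100$, and put $N=\lfloor r/20\rfloor$.

There are $N$ disjoint pairs of positions with a common label sum $v$. To see this, take a maximal family of disjoint pairs with equal labels. If it has at least $n/4$ members, take $v=0$. Otherwise, more than $n/2$ positions have distinct labels. Among these, some $v\ne0$ is the label sum of at least $n^2/(10M)\ge N$ pairs, and such pairs are disjoint.

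There are also $N$ further disjoint pairs whose label sums differ from $v$. Indeed, while we choose them greedily, at least $4n/5$ positions remain. If all pairs among these had label sum $v$, their labels would all be equal, contrary to Step 2.

For $l\le N$, consider the two observations with absolute values $Z_{2l-1}$ and $Z_{2l}$, and let $\kappa_l$ be the product of their signs. Place them in the $l$th pair of the first family if $\kappa_l=1$, and in the $l$th pair of the second family otherwise. Fill the other positions in decreasing order of absolute value.

Let $x$ be the resulting vector divided by $\|X\|_2$. Let $v_l$ be the label sum of the pair used for $l$, and put $c_l=Z_{2l-1}Z_{2l}/\|X\|_2^2$.

*Step 4: the reference distribution of this ordering.* Let $u$ be uniform and independent of $X$, and define
$$T=\sum_ix_i,\qquad Y=\sum_ix_i\chi_{a_i}(u).$$
Condition on $u$, the absolute values and the $\kappa_l$. The $N$ pairs and the remaining single observations then carry independent uniform signs. Thus $(T,Y)$ is a sum of independent symmetric vectors, with entries at most $2\sqrt{\tau_1(X)}$ in absolute value.

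The conditional variance of $T$ is $1+2\sum_l\kappa_lc_l$. It tends to one in probability, as the $\kappa_l$ are independent uniform signs and $\sum_lc_l^2\le\tau_1(X)$. The conditional variance of $Y$ is
$$V=1+2\sum_l\kappa_lc_l\chi_{v_l}(u)\in[0,2].$$

The conditional covariance is $\sum_i\omega_i\chi_{a_i}(u)$. Here $\omega_i=x_i^2$ for a single observation, and $\omega_i=x_i(x_i+x_{i'})$ if $i$ is paired with $i'$. Setting $i'=i$ for single observations, we have $|\omega_i|\le\frac32x_i^2+\frac12x_{i'}^2$. The mean square of the covariance over $u$ is therefore at most $4Q$, which tends to zero.

By the Lindeberg theorem and (6), along a subsequence
$$(T,Y)\ \xrightarrow{d}\ \big(G_1,\sqrt{V_\infty}\,G_2\big).$$
Here $G_1$, $G_2$ and $V_\infty$ are independent, $G_1$ and $G_2$ are standard normal, and $V_\infty$ is a weak limit of $V$.

*Step 5: conclusion.* We have $\mathbb P(Y\ge T\mid X)=p_{\mathcal S}(x)$. By robustness, (6) and the Berry–Esseen theorem, this differs from $1-\Phi(T)$ by a term that vanishes in probability. The limit law gives no mass to the diagonal. Hence, for every bounded continuous $f$,
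$$\mathbb E\big[\mathbb I\{\sqrt{V_\infty}G_2\ge G_1\}f(G_1)\big]=\mathbb E\big[(1-\Phi(G_1))f(G_1)\big].$$
It follows that $\sqrt{V_\infty}G_2$ is standard normal. Its second and fourth moments give $\mathbb EV_\infty=\mathbb EV_\infty^2=1$. Thus $V_\infty=1$, and $\mathbb E|V-1|\to0$.

On the other hand, $v_l=v$ exactly when $\kappa_l=1$. By orthonormality of the Walsh functions,
$$\mathbb E|V-1|\ge\mathbb E[(V-1)\chi_v(u)]=\mathbb E\sum_{l\le N}c_l\ge\tfrac12\,\mathbb E[\tau_{2N}(X)-\tau_1(X)].$$
Hence $\tau_{2N}(X)\to0$ in probability. As $\tau_r\le13\,\tau_{2N}$, this proves the result. ∎

### A.4 Proofs of the corollaries and Example 2

When we apply Theorem 2, we round the permitted order down to a power of two, and fix one set of labels for which its conclusion holds.

*Proof of Corollary 1.* Necessity is Theorem 3. For sufficiency, the condition forces $M_n/n\to\infty$, so Theorem 2 applies for large $n$. In the first range, $\log n\le n^2/M_n$. In the second range, use the last claim of Theorem 2 with $\eta/2$. ∎

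*Proof of Corollary 2.* The first claim is the last claim of Theorem 2. For the second, some $v\neq0$ is the sum of at least $\binom{|A_m|}2/M\to\infty$ disjoint pairs in $A_m$. Give equal weight to the elements of these pairs. The weighted sum then vanishes whenever $\chi_v=-1$, which has probability $1/2$. ∎

*Proof of Corollary 3.* With a finite variance, uniform integrability and the law of large numbers give $\tau_r(X)\to0$ in probability whenever $r/n\to0$. Sufficiency in the first claim then follows from Theorem 2. If $M_n/n$ is bounded along a subsequence, then $\tau_{n^2/M_n}$ is bounded away from zero there, and Theorem 3 excludes robustness.

O'Brien (1980) shows that $\tau_1(X)\to0$ in probability if and only if $t\mapsto\mathbb E[X_1^2\,\mathbb I\{|X_1|\le t\}]$ is slowly varying. This is the classical criterion for the normal domain of attraction. The second claim now follows from Corollary 1.

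Diakonikolas et al. (2010) show that $k$-wise independent uniform signs give every half-space its probability under independence up to an error $\epsilon\in(0,1/2)$, provided $k\ge C\epsilon^{-2}\log^2(1/\epsilon)$. Take distinct elements $\beta_i$ of a field of characteristic two with fewer than $2n$ elements, and use the labels $(1,\beta_i,\dots,\beta_i^{k-1})$. Any $k$ of these are linearly independent, so the signs are $k$-wise independent. The subgroup has order at most $(2n)^k$. Letting $k\to\infty$ slowly proves the third claim. ∎

*Proof for Example 2.* The case $\nu>2$ is part of Corollary 3. For the uniform order statistics $U_i$ above, both $\max_i nU_i/i$ and $\max_i i/(nU_i)$ are bounded in probability. This follows from their representation by sums of exponential variables. Up to factors that are bounded in probability, $Z_i^2$ is therefore at most $(n/i)^{2/\nu}$ for all $i$, and at least this for $i\le n/3$.

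For $\nu=2$, it follows that $\tau_r(X)$ is of exact order $\log(2r)/\log n$ in probability, for $1\le r\le n$. For $\nu<2$, it follows that $1/\tau_1(X)$ is bounded in probability. Theorem 3, applied along subsequences, gives necessity in both cases. Theorem 2 and the third claim of Corollary 3 give sufficiency. ∎

## References

Bazzi, L. (2015). Weight distribution of cosets of small codes with good dual properties. *IEEE Transactions on Information Theory* 61.

Berkes, I. (1979). A central limit theorem for trigonometric series with small gaps. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 47.

Bourgain, J. (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Mathematica* 162.

Chung, J. H. and Fraser, D. A. S. (1958). Randomization tests for a multivariate two-sample problem. *Journal of the American Statistical Association* 53.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. A. and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM Journal on Computing* 39.

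Dudley, R. M. (1978). Central limit theorems for empirical measures. *The Annals of Probability* 6.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gopalan, P., Kane, D. M. and Meka, R. (2018). Pseudorandomness via the discrete Fourier transform. *SIAM Journal on Computing* 47.

Guruswami, V., Håstad, J., Sudan, M. and Zuckerman, D. (2002). Combinatorial bounds for list decoding. *IEEE Transactions on Information Theory* 48.

Kim, Y. and Kim, I. (2026). When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578.

Koning, N. W. (2024). More power by using fewer permutations. *Biometrika* 111. arXiv:2307.12832.

Koning, N. W. and Hemerik, J. (2022). More efficient exact group-invariance testing: using a representative subgroup. arXiv:2202.00967.

Meka, R. and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing* 42.

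Morgenthaler, G. W. (1957). On Walsh–Fourier series. *Transactions of the American Mathematical Society* 84.

O'Brien, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton–Watson trees. *Journal of Applied Probability* 17.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61.

Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proceedings of the National Academy of Sciences* 33.
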